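\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eapp}{\epsilon_{\rm app}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Finite-Time Guarantee for Single-Loop
Structural Estimation of Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of recovering the reward of a Markov decision process
from observed behavior. Zeng, Hong and Garcia proved a finite-time guarantee for
an algorithm that alternates one approximate soft policy iteration step with one
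stochastic gradient step on the reward. Their proof differentiates the soft
Bellman equation and relies on a perturbation bound for the visitation measures
of ergodic chains. In this paper we derive the whole theorem from one inequality:
a soft policy iteration step with evaluation error $\epsilon$ contracts the
optimality gap up to an error of order $\epsilon^2$. Applied to the iterates, the
inequality shows that the policy tracks the optimal one. Applied to a step that
leaves the policy unchanged, it gives the gradient of the objective, the ascent
inequality and the bound on the gradient bias. The proof is self-contained and
does not use ergodicity, and its constants do not depend on the state space.
\end{abstract}

\section{Introduction}

We consider the problem of inferring an agent's reward function from the states
it visits and the actions it takes. Econometricians study it as the estimation of
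dynamic discrete choice models \cite{Rust}, and in machine learning it is called
inverse reinforcement learning (IRL) \cite{Ziebart}. The classical methods solve
a dynamic program for each candidate reward.

In \cite{ZHG}, which extends \cite{ZLGH}, Zeng, Hong and Garcia analyze a
\emph{single-loop} algorithm that makes only one policy update per reward update.
Their main result \cite[Theorem 1]{ZHG} says that, after $K$ iterations with
policy evaluation error $\eapp$, the average policy error and the average squared
gradient are $\cO(K^{-1/2})+\cO(\eapp)$. The proof rests on five lemmas
\cite[Lemmas 2, 3, 5, 6, 7]{ZHG}. The gradient is found by differentiating the
soft Bellman equation recursively. Its Lipschitz continuity and the bias of its
estimator are then controlled by a perturbation bound for visitation measures,
quoted from \cite{XWL}. This step brings in an ergodicity assumption and a factor
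$\sqrt{|\cS|\,|\cA|}$, where $\cS$ and $\cA$ are the state and action spaces.

Later work has extended the method in several directions. The offline version
\cite{offline} and the neural network version \cite{Zhang} keep the ergodicity
assumption. In \cite{Renard}, the authors track the suboptimality in value of the
policy, as we do. They treat linear rewards under a distribution mismatch
condition and prove a different guarantee. In \cite{YGY}, general bi-level
problems on finite state spaces are analyzed by implicit differentiation of the
Bellman fixed point.

In this paper we show that the lemma on policy iteration, which is needed anyway
for the policy iterates, can also do the work on the reward side. It suffices to
state it with an error that is \emph{quadratic} in the evaluation error. The
reason is the following. When the reward is perturbed, the old optimal Q-function
is still an approximate evaluation of the old optimal policy. That policy is
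therefore obtained \emph{from itself} by an approximate policy iteration step,
and so its optimality gap is of second order in the perturbation. This
observation replaces the differentiation of the fixed point, the Lipschitz
estimate for the gradient and the perturbation bound for visitation measures.

Several ingredients are borrowed. The outline, a tracking recursion followed by
a stochastic ascent argument in the style of \cite{GL}, is that of \cite{ZHG}.
Our Lemma~\ref{lem:step} is the classical argument for approximate policy
iteration \cite{BT}, whose regularized forms appear in \cite{Geist,Cen} and
\cite[Lemma 7]{ZHG}. We combine it with the fact that linearizing log-sum-exp at
an estimated Q-function costs only a second-order error, which was used for
planning in \cite{Grill}. Our Lemma~\ref{lem:expand} is an inequality of the type
used for inexact first-order oracles in \cite{DGN}, and a related link between
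suboptimality and visitation measures is given in \cite{SK}. Differentiating a
maximum by bounding the gap at a frozen maximizer is a known device in min-max
optimization; see \cite[Lemma B.2]{Ha}, where the bound comes from a
Polyak--{\L}ojasiewicz condition. Our contribution is to obtain that bound from
the policy iteration lemma itself, and thereby to shorten the proof.

Sec.~\ref{sec:background} describes the model and Sec.~\ref{sec:alg} recalls the
algorithm. Sec.~\ref{sec:analysis} states two lemmas and the theorem, and the
Appendix proves them in full.

\section{Background}\label{sec:background}

\subsection{Entropy-Regularized Markov Decision Processes}

Let $\cS$ be a measurable state space, $\cA$ a finite action space, $P$ a
transition kernel, $\rho$ an initial distribution and $\gamma\in[0,1)$ a discount
factor. Put $\Gamma:=1/(1-\gamma)$ and
$PW(s,a):=\ee_{s'\sim P(\cdot|s,a)}[W(s')]$. All functions and policies are taken
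to be measurable, and $\cH$ denotes Shannon entropy. For a bounded reward $r$ and
a policy $\pi$, the soft value function and soft Q-function are
\[
V_r^\pi(s):=\ee_\pi\Big[\sum_{t=0}^\infty\gamma^t\big(r(s_t,a_t)
+\cH(\pi(\cdot|s_t))\big)\,\Big|\,s_0=s\Big],
\qquad Q_r^\pi:=r+\gamma PV_r^\pi .
\]
The soft Bellman operators act on bounded functions $W:\cS\to\mathbb{R}$ by
\begin{align*}
T_r^\pi W(s)&:=\ee_{a\sim\pi(\cdot|s)}\big[(r+\gamma PW)(s,a)\big]+\cH(\pi(\cdot|s)),\\
T_rW(s)&:=\log\sum_{a\in\cA}\exp\big((r+\gamma PW)(s,a)\big).
\end{align*}
We recall the standard facts about them, together with their reasons. The Markov
property gives $T_r^\pi V_r^\pi=V_r^\pi$. For every bounded $W$,
\begin{equation}\label{eq:tele}
V_r^\pi(s)-W(s)=\ee_\pi\Big[\sum_{t=0}^\infty\gamma^t\,(T_r^\pi W-W)(s_t)
\,\Big|\,s_0=s\Big],
\end{equation}
because the terms $\gamma^{t+1}W(s_{t+1})-\gamma^tW(s_t)$ telescope. By Jensen's
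inequality $T_r^\pi W\le T_rW$, with equality when $\pi\propto\exp(r+\gamma PW)$.
Log-sum-exp is monotone and commutes with adding constants, so it is
$1$-Lipschitz in the supremum norm and $T_r$ is a $\gamma$-contraction. Let $V_r$
be its fixed point, and put $Q_r:=r+\gamma PV_r$ and $\pi_r\propto\exp Q_r$.
Taking $W=V_r$ in \eqref{eq:tele} shows that $\pi_r$ is optimal:
$V_r^\pi\le V_r=V_r^{\pi_r}$ for all $\pi$.

Finally, adding a bounded function $f$ to the reward does not change the entropy
terms of a fixed policy. Hence
\begin{equation}\label{eq:lip}
\|V_{r+f}^\pi-V_r^\pi\|_\infty,\quad
\|Q_{r+f}^\pi-Q_r^\pi\|_\infty,\quad
\|V_{r+f}-V_r\|_\infty\ \le\ \Gamma\|f\|_\infty ,
\end{equation}
where the third bound follows from the first by maximizing over $\pi$.

\subsection{The Estimation Problem}

Let $r_\theta=r(\cdot,\cdot;\theta)$ be a reward with parameter
$\theta\in\mathbb{R}^p$, and write $\pi_\theta:=\pi_{r_\theta}$. Let $\cD$ be a
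dataset of expert trajectories. For a bounded scalar or vector function $f$ on
$\cS\times\cA$, define
\[
\mu^{\cD}(f):=\ee_{\tau\sim\cD}\Big[\sum_{t=0}^\infty\gamma^tf(s_t,a_t)\Big],
\qquad
\mu^{\pi}(f):=\ee_{s_0\sim\rho,\,\tau\sim\pi}\Big[\sum_{t=0}^\infty\gamma^tf(s_t,a_t)\Big].
\]
Both are linear in $f$ and have size at most $\Gamma\|f\|_\infty$. The problem
solved in \cite{ZHG} is to maximize the surrogate likelihood
\begin{equation}\label{eq:obj}
\widehat L(\theta):=\mu^{\cD}(r_\theta)-J(r_\theta),
\qquad\text{where } J(r):=\ee_{s_0\sim\rho}[V_r(s_0)].
\end{equation}

\section{The Algorithm}\label{sec:alg}

Algorithm 1 of \cite{ZHG} starts from any parameter $\theta_0$ and policy
$\pi_0$, and uses a stepsize $\alpha>0$. Write $r_k:=r_{\theta_k}$ and
$\nabla r_k:=\nabla_\theta r(\cdot,\cdot;\theta_k)$. Iteration $k=0,\dots,K-1$
has two steps.

\medskip\noindent{\bf Policy Improvement Step.} Obtain an estimate
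$\widehat Q_k$ of the current soft Q-function and set
\begin{equation}\label{eq:policy}
\pi_{k+1}(a|s)\propto\exp\widehat Q_k(s,a),
\qquad\text{where }\ \|\widehat Q_k-Q_{r_k}^{\pi_k}\|_\infty\le\eapp .
\end{equation}
The estimate may be random and may depend on the past.

\medskip\noindent{\bf Reward Optimization Step.} Draw a trajectory
$(s_t^{\rm E},a_t^{\rm E})_{t\ge0}$ uniformly from $\cD$, and a trajectory
$(s_t^{\rm A},a_t^{\rm A})_{t\ge0}$ by running $\pi_{k+1}$ from $\rho$. Set
\begin{equation}\label{eq:reward}
\theta_{k+1}:=\theta_k+\alpha g_k,\qquad
g_k:=\sum_{t=0}^\infty\gamma^t\big(\nabla r_k(s_t^{\rm E},a_t^{\rm E})
-\nabla r_k(s_t^{\rm A},a_t^{\rm A})\big).
\end{equation}
Let $\ee_k$ denote expectation given everything that precedes these two draws,
including $\pi_{k+1}$. Then
$\ee_k[g_k]=\mu^{\cD}(\nabla r_k)-\mu^{\pi_{k+1}}(\nabla r_k)$.

\section{Theoretical Analysis}\label{sec:analysis}

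We use the two assumptions on the reward made in \cite{ZHG}, and none on the
dynamics.\footnote{These are Assumptions 1 and 3 of \cite{ZHG}; Assumption 2
there is ergodicity. The statement of \cite[Theorem 1]{ZHG} refers to
``Assumptions 1 - 2'', as in the conference version \cite{ZLGH}, where those
numbers denote ergodicity and the Lipschitz condition. The proof in \cite{ZHG}
invokes all three assumptions.}

\begin{assumption}[Bounded Reward]\label{as:bounded}
There is a constant $C_r$ with $0\le r(s,a;\theta)\le C_r$ for all $s,a,\theta$.
\end{assumption}

\begin{assumption}[Lipschitz Reward]\label{as:lip}
There are constants $L_r,L_g>0$ such that, for all $s$ and $a$, the map
$\theta\mapsto\nabla_\theta r(s,a;\theta)$ is $L_g$-Lipschitz and is bounded in
norm by $L_r$.
\end{assumption}

We measure the quality of a policy by its optimality gap $\Delta$, and the cost
of an evaluation error by a function $\delta$:
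\[
\Delta(r,\pi):=\|V_r-V_r^\pi\|_\infty,\qquad
\delta(\epsilon):=\min\{\epsilon^2/2,\ 2\epsilon\}.
\]
The analysis rests on the following inequality.

\begin{lemma}\label{lem:step}
Let $r$ be a bounded reward and $\pi$ a policy. If
$\|\widehat Q-Q_r^\pi\|_\infty\le\epsilon$ and $\pi^+\propto\exp\widehat Q$, then
\[
\Delta(r,\pi^+)\le\gamma\,\Delta(r,\pi)+\Gamma\,\delta(\epsilon).
\]
\end{lemma}

The special case $\pi^+=\pi$ leads to a first-order expansion of the optimal
value in the reward.

\begin{lemma}\label{lem:expand}
For all bounded $r,f:\cS\times\cA\to\mathbb{R}$ and every policy $\pi$,
\[
\mu^\pi(f)-\Delta(r,\pi)\ \le\ J(r+f)-J(r)\ \le\
\mu^{\pi_r}(f)+\frac{\Gamma^4}{2}\|f\|_\infty^2 .
\]
\end{lemma}

The lemmas are proved in Sec.~\ref{proof:step} and Sec.~\ref{proof:expand}. We
now state \cite[Theorem 1]{ZHG} in explicit form, using the constants
\[
B:=\Gamma(C_r+\log|\cA|),\qquad L_q:=\Gamma L_r,\qquad
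M:=\Gamma^4L_r^2+2\Gamma L_g .
\]
Its proof is in Sec.~\ref{proof:main}.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:bounded} and \ref{as:lip}, run
\eqref{eq:policy}--\eqref{eq:reward} for $K$ iterations with any stepsize
$\alpha>0$, and put $b:=\Gamma B/K+4\Gamma L_q^2\alpha+\Gamma^2\delta(\eapp)$. Then
\begin{subequations}
\begin{align}
\frac1K\sum_{k=0}^{K-1}\ee\big[\|\log\pi_{k+1}-\log\pi_{\theta_k}\|_\infty\big]
&\le 2\eapp+2b,\label{rate:policy}\\
\frac1K\sum_{k=0}^{K-1}\ee\big[\|\nabla\widehat L(\theta_k)\|^2\big]
&\le\frac{4B}{\alpha K}+4ML_q^2\alpha+2Mb.\label{rate:reward}
\end{align}
\end{subequations}
In particular, let $\alpha=\alpha_0/K^\sigma$ with fixed $\alpha_0>0$ and
$\sigma\in(0,1)$. Since $\delta(\eapp)\le2\eapp$, the two bounds are,
respectively,
\[
\cO(K^{-1})+\cO(K^{-\sigma})+\cO(\eapp)
\quad\text{and}\quad
\cO(K^{-\sigma})+\cO(K^{-1+\sigma})+\cO(K^{-1})+\cO(\eapp).
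\]
For $\sigma=1/2$ both are $\cO(K^{-1/2})+\cO(\eapp)$.
\end{theorem}

\noindent{\bf Remark 1:} The statement is somewhat stronger than the original.
It needs no ergodicity. The constants do not involve $\cS$, and they involve
$\cA$ only through $\log|\cA|$. This removes the factor $\sqrt{|\cS|\,|\cA|}$
discussed in \cite[Remark 3]{ZHG} and covers continuous state spaces. Also, since
$\delta(\eapp)\le\eapp^2/2$, the error floor in \eqref{rate:reward} is in fact
$\cO(\eapp^2)$.

\section{Conclusions}

In this paper we have derived the finite-time guarantee of \cite{ZHG} from one
estimate for approximate soft policy iteration. Because its error term is
quadratic, that estimate controls both the policy iterates and the dependence of
the optimal value on the reward. No separate sensitivity analysis of the Bellman
fixed point or of the Markov chain is required.

\section*{Appendix}

\section{Proof of Theorem \ref{thm:main}}\label{proof:main}

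We write $\delta:=\delta(\eapp)$. Assumption~\ref{as:bounded} gives
$0\le V_{r_\theta}^\pi\le B$ and $0\le\mu^{\cD}(r_\theta)\le B$ for all $\theta$
and $\pi$. Hence $\Delta(r_0,\pi_0)\le B$ and $|\widehat L|\le B$.
Assumption~\ref{as:lip} gives $\|g_k\|\le2L_q$, and so
$\|r_{k+1}-r_k\|_\infty\le2L_rL_q\alpha$.

\subsection{Proof of Relation \eqref{rate:policy}}

On every sample path,
\[
\Delta(r_{k+1},\pi_{k+1})
\overset{(i)}{\le}\Delta(r_k,\pi_{k+1})+4L_q^2\alpha
\overset{(ii)}{\le}\gamma\,\Delta(r_k,\pi_k)+\Gamma\delta+4L_q^2\alpha,
\]
where (i) applies \eqref{eq:lip} to the two value functions in $\Delta$, and (ii)
is Lemma~\ref{lem:step}. The deterministic, nonincreasing sequence
$b_k:=\gamma^kB+4\Gamma L_q^2\alpha+\Gamma^2\delta$ satisfies $b_0\ge B$ and
$b_{k+1}=\gamma b_k+\Gamma\delta+4L_q^2\alpha$. By induction, and by summing a
geometric series,
\begin{equation}\label{eq:track}
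\Delta(r_k,\pi_k)\le b_k,\qquad
\Delta(r_k,\pi_{k+1})\le b_{k+1}\le b_k,\qquad
\frac1K\sum_{k=0}^{K-1}b_k\le b .
\end{equation}
Now $\pi_{k+1}\propto\exp\widehat Q_k$ and $\pi_{\theta_k}\propto\exp Q_{r_k}$,
and log-sum-exp is $1$-Lipschitz. Therefore
\[
\|\log\pi_{k+1}-\log\pi_{\theta_k}\|_\infty
\le2\|\widehat Q_k-Q_{r_k}\|_\infty
\le2\eapp+2\gamma\,\Delta(r_k,\pi_k)\le2\eapp+2b_k .
\]
Averaging over $k$ proves \eqref{rate:policy}. \hfill$\blacksquare$

\subsection{Proof of Relation \eqref{rate:reward}}

We apply Lemma~\ref{lem:expand} twice. First fix $\theta,v\in\mathbb{R}^p$ and
take $r=r_\theta$, $\pi=\pi_\theta$ and $f=r_{\theta+v}-r_\theta$. Here
$\Delta(r,\pi)=0$ and $\|f\|_\infty\le L_r\|v\|$. By \eqref{eq:obj}, the increment
$\widehat L(\theta+v)-\widehat L(\theta)$ thus differs from
$\mu^{\cD}(f)-\mu^{\pi_\theta}(f)$ by at most $\Gamma^4L_r^2\|v\|^2/2$.
Assumption~\ref{as:lip} also gives
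$\|f-\langle\nabla r_\theta,v\rangle\|_\infty\le L_g\|v\|^2/2$. With
$G(\theta):=\mu^{\cD}(\nabla r_\theta)-\mu^{\pi_\theta}(\nabla r_\theta)$, we get
\begin{equation}\label{eq:smooth}
\big|\widehat L(\theta+v)-\widehat L(\theta)-\langle G(\theta),v\rangle\big|
\le\frac M2\|v\|^2 .
\end{equation}
In particular, $\widehat L$ is differentiable and $\nabla\widehat L=G$.

Next write $G_k:=G(\theta_k)$ and take $r=r_k$, $\pi=\pi_{k+1}$ and
$f=\langle\nabla r_k,G_k\rangle/M$. Then
\[
\frac{\langle G_k,\,G_k-\ee_k[g_k]\rangle}{M}
=\mu^{\pi_{k+1}}(f)-\mu^{\pi_{\theta_k}}(f)
\overset{(i)}{\le}\Delta(r_k,\pi_{k+1})+\frac{\Gamma^4L_r^2\|G_k\|^2}{2M^2}
\overset{(ii)}{\le}b_k+\frac{\|G_k\|^2}{2M},
\]
where (i) compares the two outer terms of Lemma~\ref{lem:expand}, and (ii) uses
\eqref{eq:track} and $\Gamma^4L_r^2\le M$. Thus
$\langle G_k,\ee_k[g_k]\rangle\ge\frac12\|G_k\|^2-Mb_k$. Combining this with
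\eqref{eq:smooth} for $v=\alpha g_k$ yields
\[
\ee_k\big[\widehat L(\theta_{k+1})\big]-\widehat L(\theta_k)
\ \ge\ \frac\alpha2\|G_k\|^2-\alpha Mb_k-2ML_q^2\alpha^2 .
\]
Take expectations and sum over $k<K$. The left side telescopes to at most $2B$.
Dividing by $\alpha K/2$ and using \eqref{eq:track} proves \eqref{rate:reward}.
\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:step}}\label{proof:step}

Let $W:=V_r^\pi$ and fix a state $s$. Draw $a\sim\pi^+(\cdot|s)$, and put
$u:=(Q_r^\pi-\widehat Q)(s,a)\in[-\epsilon,\epsilon]$ and
$z:=\log\sum_{a'}\exp\widehat Q(s,a')$. Since $r+\gamma PW=Q_r^\pi$ and
$\log\pi^+(a|s)=\widehat Q(s,a)-z$, we have
\[
T_rW(s)=z+\log\ee[e^u],\qquad T_r^{\pi^+}W(s)=z+\ee[u].
\]
The difference $\log\ee[e^u]-\ee[u]$ is clearly at most $2\epsilon$. It is also
at most $\epsilon^2/2$, which is Hoeffding's lemma \cite{Hoeffding}. Indeed, the
second derivative of $\lambda\mapsto\log\ee[e^{\lambda u}]$ is the variance of
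$u$ under a tilted law, so it is at most $\epsilon^2$, and Taylor's formula at
$\lambda=0$ gives the bound. Hence $T_r^{\pi^+}W\ge T_rW-\delta(\epsilon)$ at
every state.

Moreover, $T_rW\ge T_r^\pi W=W$. Applying \eqref{eq:tele} to $\pi^+$ and then
dropping the nonnegative terms with $t\ge1$, we obtain
\begin{align*}
V_r^{\pi^+}(s)-W(s)
&\ge\ee_{\pi^+}\Big[\sum_{t=0}^\infty\gamma^t(T_rW-W)(s_t)\,\Big|\,s_0=s\Big]
-\Gamma\delta(\epsilon)\\
&\ge T_rW(s)-W(s)-\Gamma\delta(\epsilon).
\end{align*}
Since $V_r=T_rV_r$ and $T_r$ is a $\gamma$-contraction, it follows that
\[
0\le V_r-V_r^{\pi^+}\le T_rV_r-T_rW+\Gamma\delta(\epsilon)
\le\gamma\,\Delta(r,\pi)+\Gamma\delta(\epsilon).
\]
This is the claimed bound. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:expand}}\label{proof:expand}

By definition, $\ee_\rho[V_{r+f}^\pi]=\ee_\rho[V_r^\pi]+\mu^\pi(f)$ for every
policy $\pi$. Therefore
\[
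J(r+f)\ge\ee_\rho[V_{r+f}^\pi]\ge J(r)-\Delta(r,\pi)+\mu^\pi(f),
\]
which is the lower bound.

For the upper bound, recall that $\pi_r\propto\exp Q_r$ and $Q_r=Q_r^{\pi_r}$. By
\eqref{eq:lip}, $\|Q_r-Q_{r+f}^{\pi_r}\|_\infty\le\Gamma\|f\|_\infty$. So
Lemma~\ref{lem:step} applies to the reward $r+f$ with $\widehat Q=Q_r$ and
$\pi^+=\pi=\pi_r$, and gives
\[
\Delta(r+f,\pi_r)\le\gamma\,\Delta(r+f,\pi_r)+\frac{\Gamma^3}{2}\|f\|_\infty^2 .
\]
The gap is finite, so $\Delta(r+f,\pi_r)\le\Gamma^4\|f\|_\infty^2/2$. Hence
\[
J(r+f)\le\ee_\rho[V_{r+f}^{\pi_r}]+\Delta(r+f,\pi_r)
\le J(r)+\mu^{\pi_r}(f)+\frac{\Gamma^4}{2}\|f\|_\infty^2 ,
\]
which is the upper bound. \hfill$\blacksquare$

\end{document}
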